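# Tolerant sWeights: a capacity theorem for unfolding data distributions with mismodelled PDFs

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Background subtraction with sWeights requires correct PDFs for the discriminating variables, and their independence from the control variable within each species. Both requirements are relaxed here for nominal PDFs which factorize over $d$ discriminating variables. The true PDFs may contain arbitrary additional terms, each involving at most $t$ of these variables and depending arbitrarily on the control variable. The amount of such mismodelling that an analysis can survive has a sharp threshold. It is given by a capacity $\mathcal C$, computed from the one-variable nominal PDFs. When $\sqrt t$ is sufficiently below $\sqrt{\mathcal C}$, fixed weights unfold every species without bias, and the variance they add per event is exponentially small in $(\sqrt{\mathcal C}-\sqrt t)^2$. Above the capacity, every method needs, in the worst case, a number of events exponentially large in the same quantity.*

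## 1 Introduction

The sPlot technique of Pivk and Le Diberder [1], which has a precursor in [2], separates the species present in a data sample by weighting the events. The weights are computed from discriminating variables $y$. The weighted histogram of a control variable $x$ then reproduces, on average, the distribution of one species. Two things are taken for granted: the PDFs of $y$ are right, and within a species they do not depend on $x$. A failure of either generally produces a bias of first order, which does not decrease with the size of the sample.

This paper determines how far these assumptions can fail when $y$ has $d$ components and the nominal PDFs are products over them. The true PDFs may differ from the nominal ones by any sum of terms involving at most $t$ components at a time. The terms need not be small or smooth in $x$, and no component has to be designated as reliable. There are two results.

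- If each component has linearly independent PDFs for the different species, exactly unbiased weights exist if and only if $t<d/2$ (Theorem 1).
- The statistical limit lies at a capacity $\mathcal C\le d/2$, defined for arbitrary nominal product PDFs. Sufficiently below it, a set of cuts can be made exactly unbiased by a uniformly small correction. Sufficiently above it, two species can imitate each other so closely that any method needs exponentially many events (Theorem 2).

For two species, $\mathcal C$ is within a factor of two of the sum of the squared Hellinger distances of the components. It equals that sum when the one-variable likelihood ratios lie between $1/5$ and $5$.

Dependence between $x$ and $y$ has been addressed before. Custom Orthogonal Weight functions [3] accommodate it when each species is a combination of finitely many specified shapes. Schafer, Wasserman and Kuusela [4] point out that this cannot cover arbitrary dependence, and propose a copula model. Mixtures with three or more components of $y$ can be identified without nominal PDFs [5], but that approach relies on exact independence of the components within each species. The families considered here are infinite-dimensional for continuous variables, and they include dependence among the components.

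Theorem 1 is elementary. It combines majority voting [6] with products of centred functions, a device also used against invalid instruments [7]. The main contribution is Theorem 2, together with the $L^1$ inequality on which it rests (Lemma 1). Both appear to be new.

Section 2 sets up the problem, and Section 3 treats majority weights. Section 4 defines the capacity, proves the main theorem and discusses its use. Worked examples are given in Appendix A. Appendix B covers the situation where some PDFs are trusted.

## 2 Basics and definitions

### 2.1 Nominal model and sWeights

There are $K\ge2$ species and $d$ discriminating variables $y=(y_1,\dots,y_d)$. Each $y_j$ takes values in a $\sigma$-finite measure space, so it may be discrete, continuous or a vector. The nominal PDF of species $k$ is

$$F_k(y)=\prod_{j=1}^d f_{kj}(y_j).\tag{1}$$

Relations between functions of $y$ are meant almost everywhere. The $L^1$ norm is written $\|\cdot\|$. The affinity of two PDFs is $\rho(f,g)=\int\sqrt{fg}$, and $1-\rho$ is their squared Hellinger distance.

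For linearly independent PDFs $f_1,\dots,f_K$ and fixed positive reference yields $N_k$, the sWeights [1,3] are

$$w_n=\frac{\sum_l V_{nl}f_l}{\sum_kN_kf_k},\qquad (V^{-1})_{nl}=\int\frac{f_nf_l}{\sum_kN_kf_k}.\tag{2}$$

They are set to $1/K$ where the denominator vanishes. They are bounded and satisfy

$$\int w_nf_k=\delta_{nk},\qquad \sum_nw_n=1.\tag{3}$$

### 2.2 Mismodelling of order $t$

Fix an integer $0\le t\le d$. Let $U_k$ be the vector space of functions

$$\mu(y)=\sum_{|S|\le t}g_S(y_S)\prod_{j\notin S}f_{kj}(y_j),\tag{4}$$

where $S$ runs over subsets of $\{1,\dots,d\}$ and the $g_S$ are arbitrary integrable functions of either sign. A PDF belonging to $U_k$ is called *admissible* for species $k$. For binary variables these are Bahadur expansions [8] around $F_k$, stopped at order $t$.

For $t=0$ only $F_k$ is admissible. In general, the admissible PDFs include:

- those in which some $t$ variables have an arbitrary joint distribution, while the others stay nominal and independent of them;
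- mixtures of these, so that the faulty variables may change from event to event;
- for $t\ge2$, those with additive correlation terms between all pairs of variables at once.

The only assumption made on the data is the following. *Given the species and the control values of all events, the $y_e$ are independent, and each has a PDF admissible for its species.* This PDF may depend on $x_e$ in any way. Thus every discriminating variable may be correlated with $x$.

### 2.3 Tolerant weights and their price

Bounded functions $W_1(y),\dots,W_K(y)$ are called *$t$-tolerant weights* if

$$\boxed{\ \int W_n\,\mu=\delta_{nk}\int\mu\quad\text{for all }n,k\text{ and all }\mu\in U_k.\ }\tag{5}$$

The space $U_k$ is spanned by its PDFs, so Eq. (5) just says that the weights are unbiased for every admissible PDF.

Let $a(x)$ be any function, such as the indicator of a bin or an inverse efficiency. Given the species and the control values, the difference

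$$\sum_e a(x_e)W_n(y_e)-\sum_{e\in\text{species }n}a(x_e)\tag{6}$$

has mean zero. Its variance is at most $v_W\sum_ea(x_e)^2$, where

$$v_W=\max_{n,k}\ \sup_{P\text{ admissible for }k}\operatorname{Var}_PW_n .$$

The *price* $v(t)$ is the infimum of $v_W$ over $t$-tolerant weights, and is infinite if there are none. It is the worst-case variance added per event, relative to a sample in which the species of every event is known.

## 3 First step: majority weights

**Theorem 1.** *If $2t\ge d$, no $t$-tolerant weights exist. If $2t<d$ and, for each $j$, the PDFs $f_{1j},\dots,f_{Kj}$ are linearly independent, then $t$-tolerant weights exist and can be chosen to add up to one.*

*Proof.* If $2t\ge d$, the PDF $\prod_{j\le t}f_{2j}\prod_{j>t}f_{1j}$ is admissible for both species 1 and 2. This contradicts Eq. (5).

If $2t<d$, let $w_{nj}(y_j)$ be the sWeights built from the $j$th variable alone. For a word $b\in\{1,\dots,K\}^d$, let $\mathrm{vote}(b)$ be its most frequent letter, with ties broken arbitrarily. Set

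$$W_n(y)=\sum_{b:\ \mathrm{vote}(b)=n}\ \prod_{j=1}^dw_{b_jj}(y_j).\tag{7}$$

Integrate against one term of Eq. (4). By Eq. (3), only the words with $b_j=k$ for all $j\notin S$ survive. All of them have vote $k$, since $d-t>d/2$. The sum over their remaining letters equals one, which gives Eq. (5). Summing Eq. (7) over $n$ gives $\sum_nW_n=1$. ∎

For two species and three variables, with $w_j$ the signal sWeight of the $j$th variable, Eq. (7) reads

$$W=w_1w_2+w_1w_3+w_2w_3-2w_1w_2w_3.\tag{8}$$

If $w_j$ has variance $v_j$ under the nominal PDF of one of the species, then under that PDF

$$\operatorname{Var}W=v_1v_2+v_1v_3+v_2v_3+4v_1v_2v_3.\tag{9}$$

This is small for good variables and very large for poor ones. Theorem 1 counts the variables without regard to their quality, so it does not say how much mismodelling can be afforded.

## 4 The capacity theorem

### 4.1 Definition and statement

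Write

$$\chi(\psi)=\frac{2\psi}{1+\psi}.$$

This function is concave and increasing on $(-1,1]$, with $\chi(0)=0$ and $\chi(1)=1$. Put $\chi(-1)=-\infty$, with the convention $0\cdot\infty=0$. For two PDFs of a single variable define

$$\tau(f,g)=\sup\Big\{\int g\,\chi(\psi)\ :\ |\psi|\le1,\ \int f\psi\le0\Big\}.\tag{10}$$

Then $0\le\tau\le1$, and $\tau$ is convex in $g$. It will turn out to be the share of the order $t$ needed to make a variable with nominal PDF $f$ look as if it had PDF $g$.

The *capacity* is the smallest budget with which two species can be brought to a common product PDF:

$$\boxed{\ \mathcal C=\min_{k\ne l}\mathcal C_{kl},\qquad \mathcal C_{kl}=\inf_{g_1,\dots,g_d}\max\Big\{\sum_j\tau(f_{kj},g_j),\ \sum_j\tau(f_{lj},g_j)\Big\}.\ }\tag{11}$$

**Theorem 2.** *Consider any nominal PDFs of the form (1), and put*

$$\eta=\exp\Big[-\tfrac12\big(\sqrt{\mathcal C}-\sqrt t\big)^2\Big],\qquad \varepsilon=(K-1)\eta .$$

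**(a)** *Suppose $t<\mathcal C$ and $\varepsilon\le1/10$. There are a partition $A_1,\dots,A_K$ of the $y$-space and $t$-tolerant weights such that*

$$\sum_nW_n=1,\qquad |W_n-\mathbf 1_{A_n}|\le3\varepsilon,\qquad v(t)\le v_W\le3\varepsilon .$$

**(b)** *Suppose $t>\mathcal C$. Two species $k\ne l$ have admissible PDFs with $\rho(P_k,P_l)\ge1-2\eta$, and*

$$v(t)\ge\frac1{16\eta}-\frac14 .$$

*Moreover, take any estimator of the fraction of species $k$ based on $N$ events. For some data distribution allowed by Section 2.2, it errs by at least $1/2$ with probability at least $1/2-\sqrt{N\eta}$.*

The number of variables and the shapes of the PDFs enter only through $\mathcal C$. For fixed $K$, the passage from a negligible price to a prohibitive one takes place within a bounded range of $\sqrt t$.

### 4.2 Where a function of order $t$ is concentrated

One species is considered in this Section, and its index is dropped. The aim is to show that every $\mu\in U$ has nearly all of its $L^1$ norm in a fixed region. It is essential that $\mu$ may change sign, since this is what turns a small bias into a vanishing one.

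The analogous statements for weighted polynomials of one real variable are the restricted range inequalities of Mhaskar and Saff [9]. Complex-analytic methods for low-degree functions on the cube are developed in [10]. The form of the operator (13) was suggested by the complex geodesics of the $\ell^1$ ball [11]. No result from these works is needed below.

**Lemma 1.** *Let $0<z<1$, and let $\varphi_j(y_j)$ satisfy $-z\le\varphi_j\le1$ and $\int f_j\varphi_j\le0$. Then, for every $\mu\in U$,*

$$\int|\mu|\prod_{j=1}^d\frac{z+\varphi_j}{1+z\varphi_j}\ \le\ z^{d-t}\,\|\mu\|.\tag{12}$$

*Proof.* Each factor is nonnegative and increases with $\varphi_j$. Replacing $\varphi_j$ by a suitable convex combination of $\varphi_j$ and $1$, one may therefore assume $\int f_j\varphi_j=0$.

For complex $|\zeta|<1$ put

$$B_j(\zeta)=\frac{\zeta+\varphi_j}{1+\zeta\varphi_j},\qquad \nu_j=\frac{(1+\varphi_j)^2f_j}{1+\int f_j\varphi_j^2}.$$

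Then $|B_j(\zeta)|\le1$, and $\nu_j$ is a PDF. Define an operator acting on the $j$th variable by

$$\Gamma_j(\zeta)g=\Big(\frac{1+B_j(\zeta)}2\Big)^2g-\nu_j\int\Big(\frac{1-B_j(\zeta)}2\Big)^2g\,dy_j.\tag{13}$$

It has three properties.

1. It is holomorphic in $\zeta$ in operator norm, because $|\zeta\varphi_j|\le|\zeta|<1$.
2. It is a contraction of complex $L^1$, because $\frac14|1+B_j|^2+\frac14|1-B_j|^2=\frac12(1+|B_j|^2)\le1$.
3. It satisfies $\Gamma_j(0)f_j=0$, because $B_j(0)=\varphi_j$ and $\int f_j(1-\varphi_j)^2=1+\int f_j\varphi_j^2$.

Let $\Gamma=\Gamma_1\cdots\Gamma_d$. Every term of Eq. (4) contains at least $d-t$ nominal factors $f_j$. Hence $\Gamma(\zeta)\mu$ vanishes to order at least $d-t$ at $\zeta=0$. Its norm is at most $\|\mu\|$ throughout the disc. The Schwarz lemma, applied to its integral against an arbitrary function bounded by one, gives

$$\|\Gamma(z)\mu\|\le z^{d-t}\|\mu\|.\tag{14}$$

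It remains to recover a multiplication operator from $\Gamma_j(z)$. Drop the index $j$ and write

$$B=B(z)\in[0,1],\qquad a=\tfrac14(1+B)^2,\qquad b=\tfrac14(1-B)^2 .$$

Thus $a=B+b\ge1/4$. Choose a PDF $\nu'$ with $\nu'\int(B/a)\nu=(B/a)\nu$; any PDF will do if the integral vanishes. Set

$$\Lambda g=\frac Ba\,g+\nu'\int\frac ba\,g .$$

Since $B/a$ and $b/a$ are nonnegative and add up to one, $\Lambda$ is an $L^1$ contraction. Moreover,

$$\Lambda\Gamma(z)g=Bg+\Big(\int bg\Big)\Big[\nu'\Big(1-\int\frac ba\nu\Big)-\frac Ba\nu\Big]=Bg .$$

Operators acting on different variables commute. Therefore $\mu\prod_jB_j(z)=\Lambda_1\cdots\Lambda_d\,\Gamma(z)\mu$, and Eq. (14) gives Eq. (12). ∎

**Lemma 2.** *Let $-1<\psi_j\le1$ and $\int f_j\psi_j\le0$, and define the score $X(y)=\sum_j\chi(\psi_j(y_j))$. For every $T>t$ and $\mu\in U$,*

$$\int_{X\ge T}|\mu|\le e^{-(\sqrt T-\sqrt t)^2/2}\,\|\mu\|.\tag{15}$$

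*Proof.* For $s>0$ put $z=e^{-s}$, $\theta=1/(1+2s)$ and $\chi_j=\chi(\psi_j)$. Define $\varphi_j\in(-z,1)$ by

$$\frac{z+\varphi_j}{1+z\varphi_j}=z^{1-\theta\chi_j}.$$

Explicitly, $\varphi_j=\sinh u/\sinh(s-u)$ with $u=s\theta\chi_j/2$. In particular, $\varphi_j$ and $\psi_j$ have the same sign and vanish together.

For all real $u\ne0$ one has $|\coth u-1/u|\le1$. So, wherever $\psi_j\ne0$,

$$\frac1{\varphi_j}=\sinh s\,(\coth u-\coth s)\ \ge\ \sinh s\,\Big(\frac1u-\frac1s-2\Big)=\frac{\sinh s}{s\theta}\,\frac1{\psi_j}.$$

The two sides have the same sign, so $\varphi_j\le(s\theta/\sinh s)\,\psi_j$. Hence $\int f_j\varphi_j\le0$, and Lemma 1 yields

$$\int|\mu|\,e^{s\theta X}\le e^{st}\|\mu\|.$$

The left side of Eq. (15) is thus at most $\exp[st-sT/(1+2s)]\,\|\mu\|$. Take $1+2s=\sqrt{T/t}$, or let $s\to\infty$ if $t=0$. ∎

### 4.3 Below the capacity: proof of part (a)

Choose $T\in(t,\mathcal C)$ so close to $\mathcal C$ that

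$$\varepsilon'\equiv(K-1)e^{-(\sqrt T-\sqrt t)^2/2}\le1.1\,\varepsilon .$$

**Step 1: scores for a pair of species.** Fix a pair $k\ne l$. Consider the points of the plane which dominate, coordinate by coordinate, the two sums in Eq. (11) for some $g_1,\dots,g_d$. They form a convex set. This set misses the open quadrant where both coordinates are below $\mathcal C$. A separating line provides $\lambda\in[0,1]$ with

$$\sum_j\kappa_j\ge\mathcal C,\qquad \kappa_j=\inf_g\big[\lambda\tau(f_{kj},g)+(1-\lambda)\tau(f_{lj},g)\big].$$

Put $\beta=T/\mathcal C<1$. For a given $j$, let $\Psi$ be the set of pairs $(\psi,\psi')$ with values in $[-\beta,1]$, $\int f_{kj}\psi\le0$ and $\int f_{lj}\psi'\le0$. It is convex and weak-\* compact in $L^\infty\times L^\infty$. For a PDF $g$ define

$$J(\psi,\psi';g)=\int g\,\big[\lambda\chi(\psi)+(1-\lambda)\chi(\psi')\big].$$

Concavity gives $\chi(\beta\psi)\ge\beta\chi(\psi)$. Hence $\sup_\Psi J\ge\beta\kappa_j$ for every $g$.

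The function $J$ is affine in $g$ and concave on $\Psi$. It is also weak-\* upper semicontinuous on $\Psi$. Indeed, $\int g\chi(\psi)$ is the infimum of the continuous affine functionals $\int g[\chi(\xi)+\chi'(\xi)(\psi-\xi)]$ over functions $\xi$ with values in $[-\beta,1]$.

Fan's minimax theorem [12] states that $\max\inf=\inf\max$ for a real function which is concave and upper semicontinuous in a variable ranging over a compact convex set, and convex in the other variable. The infimum of $J$ over PDFs $g$ is the essential infimum of the bracket. So some $(\psi_j,\psi'_j)\in\Psi$ satisfies

$$\lambda\chi(\psi_j)+(1-\lambda)\chi(\psi'_j)\ge\beta\kappa_j\quad\text{almost everywhere}.$$

Set $X_{kl}=\sum_j\chi(\psi_j)$ and $X_{lk}=\sum_j\chi(\psi_j')$. Summing over $j$ gives

$$\max(X_{kl},X_{lk})\ge T.\tag{16}$$

**Step 2: the cuts.** By Eq. (16), the $K$ regions $\{X_{kl}<T\text{ for all }l\ne k\}$ are disjoint. Enlarge them to a partition $A_1,\dots,A_K$. Lemma 2, applied to each of the $K-1$ scores of species $k$, gives

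$$\int_{A_k^c}|\mu_k|\le\varepsilon'\|\mu_k\|\qquad(\mu_k\in U_k).\tag{17}$$

It follows that

$$\Big\|\sum_k\mu_k\Big\|\ge\sum_k\int_{A_k}\Big(|\mu_k|-\sum_{l\ne k}|\mu_l|\Big)\ge(1-2\varepsilon')\sum_k\|\mu_k\|.\tag{18}$$

In particular, the sum $U_1+\dots+U_K$ is direct.

**Step 3: the correction.** On this direct sum, the error made by the cut $A_n$ is the linear functional

$$\ell_n\Big(\sum_k\mu_k\Big)=\int_{A_n^c}\mu_n-\sum_{k\ne n}\int_{A_n}\mu_k .$$

By Eqs. (17) and (18), its norm is at most $\varepsilon'/(1-2\varepsilon')\le1.5\,\varepsilon$. By the Hahn–Banach theorem and the duality between $L^1$ and $L^\infty$, it is integration against a function $R_n$ with $|R_n|\le1.5\,\varepsilon$.

Since $\sum_n\ell_n=0$, subtracting the average of the $R_n$ does not change the functionals they represent. Therefore

$$W_n=\mathbf 1_{A_n}+R_n-\frac1K\sum_mR_m$$

satisfies Eq. (5), $\sum_nW_n=1$ and $|W_n-\mathbf 1_{A_n}|\le3\varepsilon$.

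Finally, let $P$ be admissible for species $k$. Then $|W_n-\delta_{nk}|$ is at most $3\varepsilon$ on $A_k$ and at most $1+3\varepsilon$ elsewhere. Eq. (17) gives

$$\operatorname{Var}_PW_n\le9\varepsilon^2+\varepsilon'(1+3\varepsilon)^2\le3\varepsilon .\qquad∎$$

### 4.4 Above the capacity: proof of part (b)

The quantity $\tau$ has so far limited what mismodelling can do. The next two lemmas show that this limit is reached.

**Lemma 3.** *For any PDFs $f,g$ there are a number $c\ge0$ and functions $|\psi|\le1$ and $h\ge0$ such that*

$$g=c(1+\psi)^2f+h,\qquad\int f\psi=0,\qquad 2c\int f\psi^2+\int h\le\tau(f,g).\tag{19}$$

*Proof.* Suppose first that $\int_{g>0}f\le1/2$. The function equal to $1$ where $g>0$ and to $-1$ elsewhere is allowed in Eq. (10), so $\tau=1$. Then Eq. (19) holds with $c=0$, $\psi=0$ and $h=g$.

Otherwise, for $c>0$ define

$$1+\psi=\min\Big\{2,\sqrt{g/(cf)}\Big\},$$

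with $\psi=1$ where $f=0$. The integral $\int f\psi$ is continuous in $c$, positive for small $c$, and tends to $-1$ as $c\to\infty$. Choose $c$ so that it vanishes. The function $h=g-c(1+\psi)^2f$ is nonnegative and vanishes unless $\psi=1$. Hence

$$\tau(f,g)\ge\int g\chi(\psi)=2c\int f\psi(1+\psi)+\int h=2c\int f\psi^2+\int h.\qquad∎$$

**Lemma 4.** *Let $G=\prod_jg_j$ be a product PDF with $\sum_j\tau(f_j,g_j)\le T$, where $0<T<t+1$. Then there is an admissible PDF $P$ with*

$$\rho(P,G)^2\ge1-e^{-(\sqrt{t+1}-\sqrt T)^2/2}.$$

*Proof.* Apply Lemma 3 to each variable. The numbers $c_j$, $\int h_j$ and $c_j\int f_j\psi_j^2$ add up to one. Let $D_j$ be independent random variables taking the values $0$, $1$ and $2$ with these respective probabilities. By Eq. (19), $\sum_j\mathbb ED_j\le T$.

For $R\ge1$ one has $\mathbb ER^{D_j}\le1+\frac12(R^2-1)\mathbb ED_j$. Take $R^2=(t+1)/T$ and use $\ln R\ge1-1/R$. This gives

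$$q\equiv\Pr\Big(\sum_jD_j>t\Big)\le e^{T(R^2-1)/2}R^{-(t+1)}\le e^{-(\sqrt{t+1}-\sqrt T)^2/2}<1.$$

Expanding the product of the decompositions (19) gives $G=\sum_Sr_Su_S^2$, where

$$r_S=\prod_{j\in S}h_j\prod_{j\notin S}c_jf_j,\qquad u_S=\prod_{j\notin S}(1+\psi_j)=\sum_{A\subset S^c}\psi_A,\qquad\psi_A=\prod_{j\in A}\psi_j .$$

Let $\tilde u_S$ be the part of the last sum with $|S|+2|A|\le t$, and put $\tilde G=\sum_Sr_S\tilde u_S^2\ge0$. A term $r_S\psi_A\psi_{A'}$ of $\tilde G$ is nominal outside $S\cup A\cup A'$, and this set has at most $t$ elements. Thus $\tilde G\in U$.

The $\psi_A$ with $A\subset S^c$ are orthogonal with respect to $r_S$. Also, $\int r_S\psi_A^2$ is the probability that $D_j$ equals $1$ on $S$, $2$ on $A$ and $0$ elsewhere. Consequently

$$\int\tilde G=\int\sum_Sr_Su_S\tilde u_S=1-q .$$

By the Cauchy–Schwarz inequality, $\sqrt{G\tilde G}\ge\sum_Sr_Su_S\tilde u_S$. The admissible PDF $P=\tilde G/(1-q)$ therefore has $\rho(P,G)\ge\sqrt{1-q}$. ∎

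To prove part (b), take a pair with $\mathcal C_{kl}=\mathcal C$. Choose $T>\mathcal C$ such that $\sqrt{t+1}-\sqrt T\ge\sqrt t-\sqrt{\mathcal C}$, and choose the $g_j$ so that both sums in Eq. (11) are at most $T$. Lemma 4 provides admissible PDFs $P_k$ and $P_l$, each with affinity at least $\sqrt{1-\eta}$ to the same $G$. Then

$$2+2\rho(P_k,P_l)=\int\big(\sqrt{P_k}+\sqrt{P_l}\big)^2\ge\big[\rho(P_k,G)+\rho(P_l,G)\big]^2\ge4(1-\eta),$$

which is the first claim.

For any tolerant weights, $\int(W_k-\frac12)(P_k-P_l)=1$. The Cauchy–Schwarz inequality gives

$$1\le2\int\big(W_k-\tfrac12\big)^2(P_k+P_l)\cdot\int\big(\sqrt{P_k}-\sqrt{P_l}\big)^2\le(4v_W+1)\,4\eta ,$$

which is the second claim.

For the last claim, use Le Cam's two-point argument. Compare $N$ events of species $k$ drawn from $P_k$ with $N$ events of species $l$ drawn from $P_l$. In both cases let $x$ be independent of $y$, with the same distribution. The total variation distance between the two samples is at most

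$$\sqrt{1-\rho(P_k,P_l)^{2N}}\le2\sqrt{N\eta}.$$

The fraction of species $k$ is $1$ in one case and $0$ in the other. The two probabilities of erring by at least $1/2$ therefore add up to at least $1-2\sqrt{N\eta}$. ∎

### 4.5 Properties

#### 4.5.1 Value of the capacity

For a pair of species, write $\rho_j=\rho(f_{kj},f_{lj})$.

**Proposition 3.** *One always has $\mathcal C_{kl}\le d/2$ and*

$$\tfrac12\sum_j(1-\rho_j)\le\mathcal C_{kl}\le\sum_j(1-\rho_j).\tag{20}$$

*The upper bound in Eq. (20) is an equality if $f_{kj}\le5f_{lj}$ and $f_{lj}\le5f_{kj}$ for all $j$.*

*Proof.* First,

$$1-\rho(f,g)^2\le\tau(f,g)\le2\big(1-\rho(f,g)^2\big).\tag{21}$$

For the left inequality, Eq. (19) gives $\rho\ge\sqrt c$ and $\tau\ge1-c$. For the right one, write $\int g\chi(\psi)=2-2\int g/(1+\psi)$, and use Cauchy–Schwarz with $\int f(1+\psi)\le1$.

In particular $\tau(f,f)=0$. By convexity, $g_j=(f_{kj}+f_{lj})/2$ costs each species at most $1/2$, so $\mathcal C_{kl}\le d/2$.

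The Gram matrix of $\sqrt{f_{kj}}$ and $\sqrt{f_{lj}}$ has largest eigenvalue $1+\rho_j$. So every PDF $g$ satisfies $\rho(f_{kj},g)^2+\rho(f_{lj},g)^2\le1+\rho_j$. For $g\propto(\sqrt{f_{kj}}+\sqrt{f_{lj}})^2$ both terms equal $(1+\rho_j)/2$. With Eq. (21), these two facts give Eq. (20).

If the ratios are bounded by 5, then $\rho_j\ge\sqrt5/3$, so $1+2\rho_j>\sqrt5$. The function defined by

$$1+\psi_{kj}=\frac{\sqrt{f_{kj}}+\sqrt{f_{lj}}}{(1+\rho_j)\sqrt{f_{kj}}}$$

then has $|\psi_{kj}|\le1$ and mean zero under $f_{kj}$. Define $\psi_{lj}$ symmetrically, and set both to $1$ where the PDFs vanish. One finds $\chi(\psi_{kj})+\chi(\psi_{lj})\ge2(1-\rho_j)$, with equality on the support of the PDFs. The two sums in Eq. (11) thus add up to at least $2\sum_j(1-\rho_j)$. ∎

For two species with ratios bounded by 5, these scores can be used in Section 4.3. The cut is then on the sign of

$$\sum_j(1+\rho_j)\,\frac{\sqrt{f_{1j}(y_j)}-\sqrt{f_{2j}(y_j)}}{\sqrt{f_{1j}(y_j)}+\sqrt{f_{2j}(y_j)}} .$$

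The same bounded substitute for the log-likelihood ratio appears in the $\rho$-estimators of Baraud and Birgé [13].

#### 4.5.2 Departures from the admissible class

Suppose that, at a given $x$, species $k$ has a product PDF $\prod_jg_j$ in which *all* the factors are wrong. Put $\Delta_j=g_j-f_{kj}$ and $\delta=\sum_j\|\Delta_j\|$. Any $t$-tolerant weights satisfy

$$\Big|\int W_n\prod_jg_j-\delta_{nk}\Big|\le\sup|W_n|\ \frac{\delta^{t+1}}{(t+1)!}.\tag{22}$$

To see this, expand $\prod_j(f_{kj}+\Delta_j)$. The terms with at most $t$ factors $\Delta_j$ add up to an element of $U_k$ of integral one. Group the other terms by the set $A$ of their first $t+1$ such factors. Each group is a product of PDFs and of the $\Delta_j$ with $j\in A$, so its norm is $\prod_{j\in A}\|\Delta_j\|$. Summing over $A$ gives Eq. (22).

The first-order bias of ordinary sWeights is thus replaced by one of order $t+1$. This is a form of higher-order orthogonality in the sense of [14].

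The weights of Theorem 2(a) also limit the damage done by a source missing from the list of species. Whatever its PDF, each of its events contributes between $-3\varepsilon$ and $1+3\varepsilon$ to a histogram.

#### 4.5.3 Rare signals

The correction to the cuts is small, but it matters when the background is large. Consider a bin with $N_s$ signal events and $N_b\ge N_s$ background events. The cut alone may let through a fixed, unknown fraction of the background, so its relative bias need not decrease with more data. By Eq. (6), the weighted count has no bias, and its standard deviation is at most $\sqrt{6\varepsilon N_b}$. It is therefore accurate as soon as $N_s\gg\sqrt{\varepsilon N_b}$.

### 4.6 Implementation

Majority weights require only the one-variable sWeights and Eq. (7). For binned variables with positive nominal PDFs, whenever tolerant weights exist, those of smallest nominal variance are obtained as follows.

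1. Choose a basis $\phi_{ka}$ of each $U_k$ consisting of PDFs. Fix reference yields and put $Q=\sum_kN_kF_k$.
2. Find a solution of the linear system $\sum_{l,b}\big(\int\phi_{ka}\phi_{lb}/Q\big)\,c^{(n)}_{lb}=\delta_{nk}$, with one equation for each $(k,a)$.
3. Weight the events with $W_n=\sum_{l,b}c^{(n)}_{lb}\phi_{lb}/Q$.

This $W_n$ is the orthogonal projection, in $L^2(Q)$, of any tolerant weight onto the span of the $\phi_{lb}/Q$. The projection preserves Eq. (5) and minimizes $\int QW_n^2$. For $t=0$ it is Eq. (2). The reference yields affect the variance but not the absence of bias.

For binned variables and given cuts, the uniformly small corrections of Theorem 2(a) are solutions of a linear program. Its size grows exponentially with $d$, and no efficient algorithm for large $d$ is claimed.

## 5 Conclusion

When the nominal PDFs factorize over several discriminating variables, unbiased unfolding does not require them to be right or to be independent of the control variable. For mismodelling of order $t$, the worst-case cost is governed by the capacity of Eq. (11). The added variance is exponentially small sufficiently below it, and no method avoids an exponential cost sufficiently above it.

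The sharp transition concerns analyses with many variables: for two species and $t=1$, Theorem 2(a) requires $\mathcal C$ of about 10 or more. With few variables, Theorem 1 and Section 4.6 provide the weights. The lower bound is over all admissible PDFs, including those with dependence between variables, and narrower families may be cheaper to protect against. The location of the threshold is sharp, but the exponent in $\eta$ is not claimed to be optimal.

## A Pedagogical examples

There are two species. Each variable is a binary tag which nominally points to the wrong species with probability $p<1/2$.

### A.1 Three tags

Take $p=0.1$ and equal yields. A one-tag sWeight has variance $p(1-p)/(1-2p)^2\simeq0.1406$. By Eq. (9), the majority weight has nominal variance $0.070$.

The ordinary three-tag sWeight is $\frac12+m/(2\langle m^2\rangle)$, where $m=(F_1-F_2)/(F_1+F_2)$ and $\langle m^2\rangle\simeq0.899$. Its variance within a species is $0.028$. The mean squared weights are $0.570$ and $0.528$, so tolerance enlarges the nominal error bars by 4%.

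Suppose now that, in some region of $x$, one tag of the background behaves as it does for the signal. There, each background event contributes on average $0.20$ to the ordinary signal sPlot. With the majority weight it contributes exactly zero on average, whichever tag is at fault.

### A.2 Many tags

By symmetry and convexity, the best $g_j$ in Eq. (11) is uniform. In Eq. (10), let $\psi$ equal $s\le1$ on the wrong value of the tag and $-ps/(1-p)$ on the right one. The unconstrained maximum has $1+s=1/(p+\sqrt{p(1-p)})$. It is allowed when $p\ge p_0=(2-\sqrt2)/4$; otherwise the maximum is at $s=1$. Hence

$$\frac{\mathcal C}d=\begin{cases}\dfrac{1-4p}{2-4p},&p\le p_0,\\[2mm] 1-2\sqrt{p(1-p)},&p\ge p_0.\end{cases}$$

Perfect tags give $\mathcal C=d/2$, the limit of ordinary majority voting.

For $d=1000$ and $p=1/4$, tolerant weights exist up to $t=499$, but $\mathcal C\simeq134$. Theorem 2 gives $v(60)\le0.002$ and $v(300)\ge9\times10^5$.

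## B Extension: some PDFs are trusted

Give each species its own nonempty family $\mathcal S_k$ of suspect sets, and restrict the sum in Eq. (4) to $S\in\mathcal S_k$. Assume linear independence as in Theorem 1. Then *weights satisfying Eq. (5) exist if and only if no $S\in\mathcal S_k$ and $S'\in\mathcal S_l$, with $k\ne l$, together cover all the variables.*

If two such sets cover all the variables, the PDF $\prod_{j\in S}f_{lj}\prod_{j\notin S}f_{kj}$ is admissible for both species. Otherwise, define $\mathrm{vote}(b)=k$ whenever $\{j:b_j\ne k\}$ is contained in a member of $\mathcal S_k$. At most one species qualifies, and the remaining words are assigned arbitrarily. The proof of Theorem 1 then applies unchanged.

For example, take two species and two variables. Suppose the signal PDFs are trusted, while either background PDF may be wrong or depend on $x$. The product $w_1w_2$ of the two one-variable signal sWeights is then exactly unbiased.
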